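\documentclass[11pt]{article}

\usepackage[margin=.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dOm}{\partial\Omega}

\title{A Direct Proof of Posterior Contraction for\\
Operator-Split Bayesian Learning of Elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Oguadimma's contraction theorem for the operator-split
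posterior of an elliptic Dirichlet problem with unequal interior and boundary
sample sizes. The existing proof rests on the regression theorem of Kong and Kim,
and through it on a uniform network approximation theorem and the general theory
of posterior contraction. We use none of these results. An explicit network,
whose Taylor coefficients are retrieved by a one-line formula, supplies the prior
mass. One exponential moment controls the residuals of all networks at once, and
the posterior bound follows by comparing two values of the Gaussian likelihood.
Apart from textbook facts, the only result we quote is Warren's bound on sign
patterns of polynomials. The proof also lowers the logarithmic exponent from
$\gamma>2$ to $\gamma=3/2$, allows arbitrary constants in the architecture, and
needs no tail condition on the variance prior.
\end{abstract}
\noindent\textbf{Keywords:}
Bayesian neural networks; elliptic PDEs; posterior contraction; operator
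splitting; least squares.

\section{Introduction}

When the source and the boundary values of an elliptic equation are known only
through noisy measurements, the solution is uncertain as well. Bayesian
physics-informed neural networks (PINNs) describe this uncertainty by a posterior
distribution \cite{YMK}. A basic question is how quickly such a posterior
concentrates at the true solution, particularly when the interior and the
boundary are sampled at different rates.

Oguadimma \cite[Theorem~4.2]{Og} answered this question for an operator-split
posterior, in which two Bayesian neural networks (BNNs) are fitted to the source
and to the boundary values, and the equation is solved for each pair of draws.
His proof applies a regression theorem of Kong and Kim \cite[Theorem~2]{KK} twice
and takes a union bound. The difficulty lies in that regression theorem. It is
proved by constructing a uniform approximation with bounded network parameters
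and then verifying the conditions of the testing-based theory of Ghosal and van
der Vaart \cite{GV}. The purpose of this paper is to replace the whole chain by a
direct argument.

\subsection{Summary of Contributions}

We prove the contraction theorem of \cite{Og} in full, including all the
regression theory that it needs. The simplifications are as follows.
\begin{enumerate}[leftmargin=*]
\item We approximate only in mean square, so no partition of unity or smoothing
across cell boundaries is needed. The approximant has constant depth and is built
from two identities, \eqref{eq:square} and \eqref{eq:lookup}. Its parameters are
made bounded by a single rescaling at the end.
\item We obtain one least-squares inequality, valid for all network parameters
and directly in the population norm. There is no sieve, no construction of tests,
and no separate passage from the empirical norm to the population norm.
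\item We handle the unknown variance by maximizing the likelihood over it in the
numerator of Bayes' formula, and by restricting it to a short interval in the
denominator. No contraction statement for the variance is needed.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:related} credits the earlier work on which we draw.
Sections~\ref{sec:prelim} and~\ref{sec:split} describe the model and the
posterior. Section~\ref{sec:estimates} proves the estimates for the network
class, and Section~\ref{sec:main} deduces the contraction theorem.
Section~\ref{sec:conclusion} discusses the scope of the argument.

\subsection{Related work}\label{sec:related}

\paragraph{Bayesian PINNs.}
Zhao and Lu \cite{ZL} proved contraction for a prior placed on the solution, with
equal sample sizes, and a minimax lower bound for unequal sample sizes. The
operator-split construction and its reduction to two regression problems are due
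to \cite{Og}. We keep that reduction as our final step.

\paragraph{Posterior contraction for BNNs.}
The closest work is \cite{KK}. For fractional posteriors, a prior-mass bound
alone gives contraction \cite{CE,NWA}, but that argument does not cover the
ordinary posterior considered here. Bounding the numerator in Bayes' formula by a
supremum of likelihoods, instead of by tests, follows Shen and Wasserman
\cite{SW}.

\paragraph{Network approximation.}
Our construction is a reduced form of the local Taylor constructions of Kohler
and Langer \cite{KL} and Lu, Shen, Yang and Zhang \cite{LSYZ}. From them we take
the use of two scales to serve $q^{2m}$ cells with width $O(q^m)$. Squaring by
sawtooth functions is due to Yarotsky \cite{Ya}, and the version with many teeth
appears in \cite{LSYZ}. Shifting the grid to accommodate a general measure is
used in \cite{VP}. Trading parameter size for depth is known from
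\cite{PGEB,OSB}. Nagler \cite{Na} obtains sharper, uniform approximation with
bounded parameters by a more elaborate construction.

\paragraph{Uniform least-squares inequalities.}
Counting network outputs layer by layer is the method of \cite{BMM,BHLM}.
Lemma~\ref{lem:ls} is an inequality of the type introduced in \cite{LBW}. Keeping
a negative quadratic term during symmetrization is the offset idea of Liang,
Rakhlin and Sridharan \cite{LRS}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $t_+=\max(t,0)$ and $T_B(t)=\max\{-B,\min(t,B)\}$. For $\alpha>0$ and
$k=\lceil\alpha\rceil-1$, the class $C^\alpha$ consists of the functions whose
derivatives up to order $k$ are bounded, those of order $k$ being H\"older
continuous with exponent $\alpha-k$. For integer $\alpha$ this is the weakest of
the usual conventions. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may
depend on the fixed ingredients of the model, but not on the sample sizes or on
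the quantities $q$ and $M$ below. Sample sizes are always taken sufficiently
large.

\subsection{General Elliptic Equation}

Let $\Omega\subset\R^d$ be a bounded domain with smooth boundary, and let $u^*$
solve
\begin{equation}\label{eq:pde}
\mathcal Lu:=-\operatorname{div}(A\nabla u)+Vu=f\ \text{ in }\Omega,
\qquad u=g\ \text{ on }\dOm .
\end{equation}
Here $A$ and $V$ are smooth on $\overline\Omega$, $A$ is uniformly elliptic, and
$V>0$. For fixed $\lambda>0$, the physics-informed loss is
\[
\mathcal E(u)=\norm{\mathcal Lu-f}_{L^2(\Omega)}^2
+\lambda\norm{u-g}_{L^2(\dOm)}^2 .
\]
The data $\mathcal D$ consist of two independent samples. The first has
$n_\Omega$ independent uniform points $X_i\in\Omega$ with noisy values of
$f(X_i)$. The second has $n_\partial$ independent uniform points $Y_j\in\dOm$
with noisy values of $g(Y_j)$. Within each sample, the errors are i.i.d.\
centered Gaussian, independent of the points, with an unknown positive variance.

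\subsection{Bayesian Neural-Network Regression}\label{sec:regression}

Both samples will be instances of the following model. Let $P$ be a probability
measure on a bounded Borel set $\mathcal X\subset\R^m$, $m\ge1$. Let
$h_0\in C^\alpha(\R^m)$ satisfy $|h_0|\le B$ on $\mathcal X$. We observe
$\mathcal D^{(n)}=\{(X_i,y_i)\}_{i=1}^n$, where
\[
y_i=h_0(X_i)+\xi_i,\qquad X_i\sim P,\qquad \xi_i\sim\mathcal N(0,\sigma_0^2),
\]
and all the $X_i$ and $\xi_i$ are independent. We write $\norm{\cdot}_P$ for the
norm of $L^2(P)$.

Fix $\nu\in[0,1)$ and any $C_1,C_2>0$, and let $\rho(t)=\max(t,\nu t)$. Let
$\Phi_\theta=\mathcal A_{L+1}\circ\rho\circ\mathcal A_L\circ\dots\circ\rho\circ
\mathcal A_1:\R^m\to\R$ be the fully connected network with affine maps
$\mathcal A_l$ and $L$ hidden layers of width $r$, where
\begin{equation}\label{eq:arch}
L=\lceil C_1\log n\rceil,\qquad
r=\bigl\lceil C_2\,n^{\frac{m}{2(2\alpha+m)}}\bigr\rceil .
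\end{equation}
The vector $\theta\in\R^N$ lists its $N\asymp Lr^2$ weights and biases. Put
$h_\theta=T_B\circ\Phi_\theta$ and
\begin{equation}\label{eq:rate}
\delta_n=n^{-\frac{\alpha}{2\alpha+m}}(\log n)^{3/2},\qquad
D=n\delta_n^2\asymp NL\log n .
\end{equation}
Up to a constant factor, the likelihood of $\theta$ and the variance $v$ is
\begin{equation}\label{eq:lik}
v^{-n/2}e^{-ns(h_\theta)/(2v)},\qquad\text{where}\quad
s(h)=\frac1n\sum_{i=1}^n\bigl(y_i-h(X_i)\bigr)^2 .
\end{equation}
We abbreviate $s_0=s(h_0)=n^{-1}\sum_i\xi_i^2$. The prior on $(\theta,v)$ is
$\Pi\otimes\Xi$, where $\Pi$ depends on $n$ and $\Xi$ does not, and the posterior
is denoted by $\Pi(\,\cdot\mid\mathcal D^{(n)})$.

\begin{assumption}\label{ass:prior}
For each $\kappa>0$ there is $c_\kappa>0$, independent of $n$, such that $\Pi$
has density at least $c_\kappa^N$ on $[-\kappa,\kappa]^N$. The prior $\Xi$ has a
density that is continuous and positive near $\sigma_0^2$.
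\end{assumption}

This is implied by Assumptions 2.3 and 2.4 of \cite{Og}.

\subsection{Known Theoretical Results}

We quote Warren's bound \cite{Wa} in the form given in \cite[Theorem~8.3]{AB}
and \cite{BHLM}.

\begin{theorem}[Warren]\label{thm:warren}
Let $p_1,\dots,p_k$ be real polynomials of degree at most $\ell\ge1$ in $N\le k$
variables. As $\theta$ ranges over $\R^N$, the vector
$(\mathbf 1\{p_i(\theta)>0\})_{i\le k}$ takes at most $2(2ek\ell/N)^N$ values.
\end{theorem}

\section{Operator-split Bayesian Posterior}\label{sec:split}

This section recalls the construction of \cite{Og}.

\subsection{Boundary Parametrization}

We assume, as \cite{Og} does, that one smooth chart $\varphi:\mathcal B\to\dOm$
covers $\dOm$ up to a set of surface measure zero. The set
$\mathcal B\subset\R^{d-1}$ is bounded and open, and $\varphi$ extends smoothly
to a neighborhood of $\overline{\mathcal B}$. The covering assumption forces
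$d\ge2$. Write $\widetilde G=G\circ\varphi$ for a boundary function $G$. If
$P_Z$ is the law of $Z_j=\varphi^{-1}(Y_j)$, then by the definition of $P_Z$,
\begin{equation}\label{eq:chart}
\norm{G-g}_{L^2(\dOm)}^2=|\dOm|\,\norm{\widetilde G-\widetilde g}_{P_Z}^2 .
\end{equation}

\subsection{Solution Operator}

Let $u=\mathcal S(F,G)$ solve \eqref{eq:pde} with data $(F,G)$. A network in
chart coordinates may jump across the seam of the chart, so $G$ need not lie in
$H^{1/2}(\dOm)$. We therefore read the equation in the usual transposition sense
\cite{LM}: $u\in L^2(\Omega)$ and
\begin{equation}\label{eq:veryweak}
\int_\Omega u\,\mathcal L^*\psi\dd x=\int_\Omega F\psi\dd x
-\int_{\dOm}G\,(\mathbf n\cdot A^\top\nabla\psi)\dd S
\qquad\text{for all }\psi\in H^2(\Omega)\cap H^1_0(\Omega),
\end{equation}
where $\mathcal L^*$ is the formal adjoint and $\mathbf n$ is the outer normal.
The map $\mathcal L^*:H^2\cap H^1_0\to L^2$ is an isomorphism
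\cite[Theorems 8.3 and 8.12]{GT}. The trace and Riesz theorems thus give a unique
$u$ for all square-integrable $F$ and $G$. By Green's formula it is the weak
solution whenever $G\in H^{1/2}(\dOm)$. Taking $\psi$ of compact support gives
$\mathcal Lu=F$. Since $\mathbf n\cdot A^\top\nabla\psi$ can be any smooth
function on $\dOm$, $u$ also determines $G$, which is its generalized trace.
Hence
\begin{equation}\label{eq:split}
\mathcal E(\mathcal S(F,G))=\norm{F-f}_{L^2(\Omega)}^2
+\lambda\norm{G-g}_{L^2(\dOm)}^2 .
\end{equation}

\subsection{Pushforward Posterior}

Fix $\beta>2$. Let $F$ be a posterior draw of $h_\theta$ for the interior sample,
with $(n,m,\alpha)=(n_\Omega,d,\beta-2)$ in \eqref{eq:arch}. Independently, let
$\widetilde G$ be a posterior draw for the boundary sample with design points
$Z_j$ and $(n,m,\alpha)=(n_\partial,d-1,\beta)$. The operator-split posterior
$\Pi_{\mathcal S}(\,\cdot\mid\mathcal D)$ is the law of $\mathcal S(F,G)$, where
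$G=\widetilde G\circ\varphi^{-1}$.

\section{Estimates for the Network Class}\label{sec:estimates}

We work in the setting of Section~\ref{sec:regression}.

\subsection{Approximation and Prior Mass}

\begin{lemma}\label{lem:approx}
There are a constant $\kappa$ and parameters $\theta^*\in[-\kappa,\kappa]^N$ with
$\norm{h_{\theta^*}-h_0}_P\lesssim n^{-\alpha/(2\alpha+m)}$.
\end{lemma}

\begin{proof}
Let $q\ge2$ be an integer. Call a map \emph{admissible} if it is computed by a
network with activation $t_+$, depth $O(1)$, width $O(q^m)$ and parameters of
size $q^{O(1)}$. The identity $t=t_+-(-t)_+$ carries a value across a layer, so
boundedly many admissible maps can be composed, added or run in parallel. A
continuous piecewise linear function on an interval, with $O(q)$ pieces and with
knots, values and slopes of size $q^{O(1)}$, is a sum of hinges and hence
admissible.

\emph{Step 1: polynomials.}
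On $[0,1]$ let $p(t)=t(1-t)$. Let $I$ and $\Lambda$ be the piecewise linear
functions with knots $j/q$ and values $I(j/q)=p(j/q)$ and
$\Lambda(j/q)=j\bmod 2$. Between consecutive knots,
$p(t)-I(t)=q^{-2}p(qt-j)$. Since $p(t)=p(1-t)$, this says
\begin{equation}\label{eq:square}
p=I+q^{-2}\,p\circ\Lambda .
\end{equation}
Iterating $\lceil\alpha\rceil$ times shows that the admissible function
$\sum_{0\le l<\lceil\alpha\rceil}q^{-2l}I\circ\Lambda^{\circ l}$ is within
$q^{-2\alpha}$ of $p$. By rescaling and $4xy=(x+y)^2-(x-y)^2$, multiplication on
any fixed bounded set has an admissible approximation with error
$O(q^{-2\alpha})$. By composition, so does every fixed polynomial.

\emph{Step 2: digits.}
After a fixed affine change of variables, $\mathcal X\subset[0,1/2]^m$. Put
$\eta=q^{-2-4\alpha}$, and call a point \emph{exceptional} if one of its
coordinates is within $\eta$ of $q^{-2}\mathbb Z$. A uniform random translation
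from $[0,q^{-2}]^m$ makes any given point exceptional with probability at most
$2mq^{-4\alpha}$. By Fubini's theorem we may therefore translate the coordinates
so that $\mathcal X\subset[0,1)^m$ and the exceptional set has $P$-measure at
most $2mq^{-4\alpha}$.

Let $\phi$ equal $j$ on $[j,j+1-\eta]$ for $0\le j<q$, and interpolate linearly
in the gaps. For nonexceptional $x\in[0,1)^m$, the admissible maps
\[
a=\phi(qx),\qquad b=\phi(q^2x-qa),
\]
with $\phi$ applied coordinatewise, return the first two base-$q$ digits of $x$.
Thus $a,b\in J:=\{0,\dots,q-1\}^m$, and $x$ lies in the cell
$Q_{ab}=a/q+b/q^2+[0,q^{-2})^m$.

\emph{Step 3: coefficients.}
For any table $(c_{ij})_{i,j\in J}$ with entries in $[0,1]$ and any $a,b\in J$,
\begin{equation}\label{eq:lookup}
c_{ab}=\sum_{i\in J}\Bigl(\sum_{j\in J}c_{ij}\bigl(1-\norm{b-j}_1\bigr)_+
-\norm{a-i}_1\Bigr)_+ .
\end{equation}
Indeed, the inner sum is $c_{ib}$, and the outer terms with $i\ne a$ vanish. The
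right side is admissible as a function of $(a,b)$: the $q^m$ units
$(1-\norm{b-j}_1)_+$ are shared by all $i$, and the table is the weight matrix
leading out of them. After an affine rescaling, the same holds for any table with
entries $O(1)$.

Write the Taylor polynomial of $h_0$ at the corner of $Q_{ij}$ as
$\sum_{|\mu|<\alpha}c^\mu_{ij}x^\mu$. Its coefficients are $O(1)$, and its error
on $Q_{ij}$ is $O(q^{-2\alpha})$. Compute $(a,b)$ by Step~2, retrieve the
boundedly many coefficients $c^\mu_{ab}$ by \eqref{eq:lookup}, and apply Step~1
to the fixed polynomial $(c,x)\mapsto\sum_\mu c^\mu x^\mu$. The result is an
admissible $\Psi$ with $|\Psi-h_0|\lesssim q^{-2\alpha}$ at all nonexceptional
points of $\mathcal X$. Truncation does not increase this error, and
$|T_B\circ\Psi-h_0|\le2B$ on the rest of $\mathcal X$. Hence
\[
\norm{T_B\circ\Psi-h_0}_P\lesssim q^{-2\alpha}.
\]

\emph{Step 4: the prescribed architecture.}
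Absorb the changes of variables into the first layer, and use
$t_+=(\rho(t)+\nu\rho(-t))/(1-\nu^2)$ to pass to the activation $\rho$ at twice
the width. Take $q=\lfloor cr^{1/m}\rfloor$, with a constant $c>0$ so small that
the width is at most $r$. Then $q^{-2\alpha}\asymp n^{-\alpha/(2\alpha+m)}$, and
$\Psi$ has $\ell=O(1)$ affine maps with parameters bounded by $n^C$ for some
constant $C$.

Divide every weight by $n^C$ and the bias of the $l$th map by $n^{Cl}$. By
positive homogeneity, the new network computes $n^{-C\ell}\Psi$, and its
parameters lie in $[-1,1]$. Append $L+1-\ell$ hidden layers of two units, each
computing
\[
t\longmapsto\omega t=\omega\,\frac{\rho(t)-\rho(-t)}{1+\nu},
\qquad \omega=n^{C\ell/(L+1-\ell)}.
\]
This restores $\Psi$, with exactly $L$ hidden layers and parameters bounded by
$\omega$. Since $L\ge C_1\log n$, we have $\omega=O(1)$. Padding the layers with
zero units gives $\theta^*$.
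\end{proof}

\begin{lemma}\label{lem:mass}
There is a set $U\subset\R^N$ with $\Pi(U)\ge e^{-O(D)}$ such that
$|h_\theta-h_{\theta^*}|\le1/n$ on $\mathcal X$ for all $\theta\in U$.
\end{lemma}

\begin{proof}
Let $U$ be the cube $\norm{\theta-\theta^*}_\infty\le\zeta:=n^{-L-2}$. Every unit
has $o(n)$ incoming parameters, each bounded by $\kappa+1$ on $U$. The inputs are
bounded, and $\rho$ is $1$-Lipschitz with $\rho(0)=0$. By induction on $l\ge1$,
the values in layer $l$ are therefore bounded by $n^l$ and differ from their
values at $\theta^*$ by at most $n^l\zeta$. Taking $l=L+1$ gives the bound $1/n$.
Finally, $\Pi(U)\ge(2c_{\kappa+1}\zeta)^N=e^{-O(D)}$ by
Assumption~\ref{ass:prior} and \eqref{eq:rate}.
\end{proof}

\subsection{A Uniform Least-Squares Inequality}

Perturbations of size $1/n$ are harmless. If $h$ and $\bar h$ are bounded by
$B+1$ and $|h-\bar h|\le1/n$ on $\mathcal X$, then
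\begin{equation}\label{eq:perturb}
|s(h)-s(\bar h)|\le\frac2n\Bigl(2B+1+\frac1n\sum_{i=1}^n|\xi_i|\Bigr).
\end{equation}
The right side is $O(1/n)$ with probability tending to one, and
$1/n\le\delta_n^2$. This allows us to work with the rounded networks
$\bar h_\theta=\lceil nh_\theta\rceil/n$.

\begin{lemma}\label{lem:count}
On any $2n$ points, the functions $\bar h_\theta$, $\theta\in\R^N$, have at most
$e^{O(D)}$ distinct restrictions.
\end{lemma}

\begin{proof}
At stage $l=1,\dots,L$, record which pre-activations of layer $l$ are positive at
each of the points. At stage $L+1$, record which of the inequalities
$\Phi_\theta(x)>j/n$ hold, for integers $|j|\le Bn$ and $x$ among the points. The
last record determines the restriction of $\bar h_\theta$. Once the records
before stage $l$ are fixed, every earlier activation is multiplication by a known
constant, $1$ or $\nu$. So stage $l$ records the signs of at most $n^3$ fixed
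polynomials in $\theta$ of degree at most $l$. By Theorem~\ref{thm:warren},
padding the list to length $n^3\ge N$, it has $n^{O(N)}$ outcomes. There are thus
$n^{O(NL)}=e^{O(D)}$ complete records.
\end{proof}

\begin{lemma}\label{lem:ls}
There is a constant $C$ such that, with probability tending to one,
\[
\norm{h_\theta-h_0}_P^2\le2\bigl(s(h_\theta)-s_0\bigr)+C\delta_n^2
\qquad\text{for all }\theta\in\R^N .
\]
\end{lemma}

\begin{proof}
By continuity it is enough to consider rational $\theta$. Rounding changes the
left side by $O(1/n)$, so by \eqref{eq:perturb} we may replace $h_\theta$ with
$\bar h_\theta$. Let $w$ range over the functions $\bar h_\theta-h_0$, which are
bounded by $B'=2B+1$. We must show that
\[
W=\sup_w\Bigl\{n\norm w_P^2-2\sum_{i=1}^nw(X_i)^2
+4\sum_{i=1}^n\xi_iw(X_i)\Bigr\}
\]
is at most $O(D)$ with probability tending to one. Put
$t=1/(16\sigma_0^2+4B'^2)$, and let $X_1',\dots,X_n'$ be an independent copy of
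the design. Jensen's inequality gives
\[
\E e^{tW}\le\E\sup_w\prod_{i=1}^n
\exp\bigl\{t\bigl[w(X_i')^2-2w(X_i)^2+4\xi_iw(X_i)\bigr]\bigr\}.
\]
Exchange each pair $X_i,X_i'$ according to an independent fair coin, which does
not change the joint law, and condition on the $2n$ points before the exchange.
By Lemma~\ref{lem:count} the supremum is now a maximum of $e^{O(D)}$ products,
and we bound it by their sum.

In each product the factors are independent. Let $a,a'\in[0,B'^2]$ be the values
of $w^2$ at the $i$th pair. We average the $i$th factor first over $\xi_i$, using
$8t^2\sigma_0^2\le t/2$, and then over the coin. The result is at most
\[
\frac{e^{ta'-3ta/2}+e^{ta-3ta'/2}}2
=e^{-t(a+a')/4}\cosh\frac{5t(a-a')}4
\le e^{-t(a+a')/4+t^2(a-a')^2}\le1 .
\]
Here we used $\cosh x\le e^{x^2/2}$ and
$t(a-a')^2\le tB'^2(a+a')\le(a+a')/4$. Hence $\E e^{tW}\le e^{O(D)}$, and
Markov's inequality gives $W\le O(D)$ with probability at least $1-e^{-D}$.
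\end{proof}

\section{Main Result}\label{sec:main}

We first prove contraction for a single regression problem.

\begin{theorem}\label{thm:reg}
In the setting of Section~\ref{sec:regression}, under
Assumption~\ref{ass:prior},
\[
\Pi\bigl(\norm{h_\theta-h_0}_P>M\delta_n\bigm|\mathcal D^{(n)}\bigr)\to0
\quad\text{in probability as }\min(M,n)\to\infty .
\]
\end{theorem}

\begin{proof}
Decreasing $M$ enlarges the event, so we may assume $M\le\log n$. Put
$\Delta=M^2\delta_n^2/8$. Then $\Delta\to0$ and $\delta_n^2=o(\Delta)$. The
following three statements hold with probability tending to one.
\begin{enumerate}[label=(\roman*)]
\item $s(h_\theta)\ge s_0+3\Delta$ whenever $\norm{h_\theta-h_0}_P>M\delta_n$.
This is Lemma~\ref{lem:ls}. That lemma also gives $\inf_\theta s(h_\theta)>0$, so
the likelihood is bounded and the posterior is well defined.
\item $s(h_\theta)\le s_0+\Delta$ for all $\theta\in U$. Indeed, for
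$w=h_{\theta^*}-h_0$, Lemma~\ref{lem:approx} gives
\[
\E|s(h_{\theta^*})-s_0|\le\norm w_P^2+2\sigma_0n^{-1/2}\norm w_P
\lesssim\delta_n^2 .
\]
Now apply Markov's inequality, Lemma~\ref{lem:mass} and \eqref{eq:perturb}.
\item $s_0+3\Delta\le2\sigma_0^2$ and $\Xi([s_0+\Delta,s_0+2\Delta])\ge c\Delta$
for a constant $c>0$. This follows from Assumption~\ref{ass:prior}, because
$s_0\to\sigma_0^2$ in probability.
\end{enumerate}
The function $v^{-n/2}e^{-ns/(2v)}$ in \eqref{eq:lik} is at most $(es)^{-n/2}$
for every $v>0$, and it is at least $(ev)^{-n/2}$ when $v\ge s$. Use the first
bound and (i) in the numerator of Bayes' formula. Restrict the denominator to
$U\times[s_0+\Delta,s_0+2\Delta]$, and use the second bound with (ii) and (iii).
This gives
\[
\Pi\bigl(\norm{h_\theta-h_0}_P>M\delta_n\bigm|\mathcal D^{(n)}\bigr)
\le\frac1{c\Delta\,\Pi(U)}\Bigl(\frac{s_0+2\Delta}{s_0+3\Delta}\Bigr)^{n/2}
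\le\exp\Bigl\{O(D)-\frac{n\Delta}{4\sigma_0^2}\Bigr\},
\]
where we used Lemma~\ref{lem:mass} and $1/\Delta\le n\le e^D$. Since
$n\Delta=M^2D/8$, the right side tends to zero.
\end{proof}

For $\gamma\ge3/2$, define
\[
\eps_{n_\Omega}=n_\Omega^{-\frac{\beta-2}{d+2(\beta-2)}}(\log n_\Omega)^\gamma,
\qquad
\eps_{n_\partial}=n_\partial^{-\frac{\beta}{d-1+2\beta}}(\log n_\partial)^\gamma,
\qquad
R_{n_\Omega,n_\partial}^2=\eps_{n_\Omega}^2+\lambda\eps_{n_\partial}^2 .
\]
The next theorem contains \cite[Theorem~4.2]{Og}, which is stated for $\gamma>2$.

\begin{theorem}\label{thm:main}
Let $\beta>2$, and let $u^*$ solve \eqref{eq:pde} with
$\norm f_{C^{\beta-2}(\overline\Omega)}+\norm g_{C^\beta(\dOm)}\le K\le B$. Let
$\Pi_{\mathcal S}$ be the posterior of Section~\ref{sec:split}, and suppose that
the interior and boundary priors satisfy Assumption~\ref{ass:prior} for their
respective noise variances. Then, for every $M_{n_\Omega,n_\partial}\to\infty$,
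\[
\Pi_{\mathcal S}\bigl(\mathcal E(u)>M_{n_\Omega,n_\partial}^2
R_{n_\Omega,n_\partial}^2\bigm|\mathcal D\bigr)\to0
\]
in probability under the true data law as $\min(n_\Omega,n_\partial)\to\infty$.
\end{theorem}

\begin{proof}
Because $\dOm$ is smooth, $f$ and $g$ extend to functions in $C^{\beta-2}(\R^d)$
and $C^\beta(\R^d)$, respectively; see \cite[Section~6.9]{GT}. Composing the
second extension with a smooth, compactly supported extension of $\varphi$ shows
that $\widetilde g$ extends to a function in $C^\beta(\R^{d-1})$. Moreover,
$|f|\le B$ on $\Omega$ and $|\widetilde g|\le B$ on $\mathcal B$. So
Theorem~\ref{thm:reg} applies to both samples, with $\delta_n\le\eps_{n_\Omega}$
for the first and $\delta_n\le\eps_{n_\partial}$ for the second.

Let $P_X$ be the uniform law on $\Omega$, and write $M=M_{n_\Omega,n_\partial}$.
By \eqref{eq:chart} and \eqref{eq:split},
\[
\mathcal E(\mathcal S(F,G))=|\Omega|\,\norm{F-f}_{P_X}^2
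+\lambda|\dOm|\,\norm{\widetilde G-\widetilde g}_{P_Z}^2 .
\]
If this exceeds $M^2R_{n_\Omega,n_\partial}^2$, then
\[
\norm{F-f}_{P_X}>M|\Omega|^{-1/2}\eps_{n_\Omega}
\qquad\text{or}\qquad
\norm{\widetilde G-\widetilde g}_{P_Z}>M|\dOm|^{-1/2}\eps_{n_\partial}.
\]
By Theorem~\ref{thm:reg}, the posterior mass of each of these two events tends to
zero in probability.
\end{proof}

\begin{remark}[Near-minimax rate]
The powers of $n_\Omega$ and $n_\partial$ in $R_{n_\Omega,n_\partial}^2$ are
those of the lower bound in \cite[Theorem~3.5]{ZL}, as observed in \cite{Og}. The
lower bound plays no part in the proof.
\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}

Contraction of the operator-split posterior comes down to two facts. A set of
networks with prior mass $e^{-O(D)}$ fits the data almost as well as the truth,
and every network far from the truth fits the data worse. The explicit form of
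the Gaussian likelihood turns these facts into a posterior bound. The exponent
$3/2$ comes from $D\asymp r^2L^2\log n$ with $L\asymp\log n$, and we do not claim
that it is optimal.

Part of the economy comes from proving only what the PDE theorem uses. Kong and
Kim \cite{KK} also obtain approximation in the supremum norm and contraction of
the noise variance, neither of which we have reproved. As in \cite{Og}, the
architecture depends on the smoothness $\beta$, and the result concerns the exact
posterior and the exact solution operator. Adaptation to unknown smoothness, and
the errors of sampling and discretization, require separate arguments.

\end{document}
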